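# A Short Proof that Similarity Networks Determine the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity network describes a diagnostic problem by several small Bayesian networks, each covering a subset of the hypotheses. Geiger and Heckerman showed that these networks determine the posterior probability of every hypothesis, provided no hypothesis has prior probability zero. We offer two results: (1) a proof of this theorem that iterates a single identity and yields a closed formula for the posterior, and (2) a three-hypothesis example showing that the theorem fails under a weaker notion of irrelevance, for which it had been conjectured.

## 1 Introduction

An expert who compares a few similar hypotheses usually needs only a few of the available clues. Similarity networks exploit this fact by recording, for each group of hypotheses, a network over the clues that matter within that group [Heckerman, 1991]. The basic question is whether the omitted information is ever needed for diagnosis.

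Heckerman showed that it is not, under several restrictions that include strict positivity of the distribution. The theorem without these restrictions is Theorem 2 of [Geiger and Heckerman, 1991]. Its proof reverses arcs to make the hypothesis node a root, recovers the priors from a linear system, and expands each likelihood by the chain rule. It then carries each conditional probability along its own path to a network where it can be evaluated. The proof in [Geiger and Heckerman, 1993a, Theorems 4 and 5] follows the same plan without the arc reversals. That paper also gives a shorter argument, which multiplies posterior odds between neighboring hypotheses, but this argument requires strict positivity.[^1]

This article proves the unrestricted theorem in one pass. We walk from a hypothesis through all the local networks, and let each network account for the findings that it is the first to depict. Priors and likelihoods are handled together, and we never divide by the probability of a finding.

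Walking through overlapping groups of hypotheses is an idea of the works just cited. Recovering a distribution from a telescoping product of ratios is older still [Brook, 1964; Besag, 1974]. Our contribution is the identity in Eq. (2), which removes findings as the walk proceeds and therefore remains valid in the presence of zeros.

Section 2 gives the definitions and the proof, Section 3 shows that its assumptions are needed, and Section 4 summarizes. The only fact we use about Bayesian networks is that the joint distribution is the product of the conditional probability tables [Pearl, 1988].

[^1]: A journal treatment appears in [Geiger and Heckerman, 1996], of which we have consulted only the abstract. It likewise reports one algorithm for strictly positive distributions and another for the general case. Our comparisons refer to the 1991 and 1993 proofs.

## 2 Representation and Inference

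### 2.1 Similarity Networks

The following example, taken from [Geiger and Heckerman, 1991], shows the difficulty caused by zeros:

> A guard classifies each arriving person as a spy, a visitor, a worker, or an executive. Gender and badge-wearing are used to compare spies with visitors, and also visitors with workers. Arrival by limousine is the only clue used to compare workers with executives. No visitor wears a badge.

Suppose the guard sees a badge. One comparison says that a spy is infinitely more likely than a visitor, and another says the same of a worker. These two answers do not tell the guard how a spy compares with a worker. We need a way to pass through the hypothesis *visitor* even though the evidence has ruled it out.

Let $P$ be a distribution over a hypothesis variable $h$ and a finite set $U$ of other variables, all with finitely many values. Greek letters $\alpha,\beta,\gamma,\rho$ denote *hypotheses*, that is, values of $h$. Inside a probability, $\alpha$ stands for the event $h=\alpha$, and a set $A$ of hypotheses stands for the event $h\in A$.

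**Definition** Let $A_1,\ldots,A_k$ be non-empty sets whose union is the set of all hypotheses. A *walk* is a sequence of hypotheses $\alpha_0,\ldots,\alpha_m$, together with indices $i_1,\ldots,i_m$, such that $\alpha_{t-1},\alpha_t\in A_{i_t}$ for each $t$. Hypotheses and indices may repeat. The sets $A_i$ form a *connected cover* if every two hypotheses are joined by a walk.

**Definition** Let $A_1,\ldots,A_k$ be a connected cover. For each $i$, take a Bayesian network of $P(h,U\mid A_i)$ and delete a set of nodes of $U$ that has no link to the remaining nodes. What remains, with its tables, is the *local network* $D_i$. The collection $D_1,\ldots,D_k$ is a *similarity network* of $P$. We write $V_i$ for the set of variables of $U$ depicted in $D_i$.

Thus a deleted variable is irrelevant in the sense of being disconnected. This is the sense used in the 1991 proof, and the one called *type 1* in [Geiger and Heckerman, 1993a]. The sets $A_i$ may have any size, $h$ need not be a root, the local networks need not share an ordering, and $P$ may have zeros.

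Since no link joins a deleted node to a remaining one, the product of all the tables splits into two distributions over disjoint sets of variables:

$$P(h,U\mid A_i)=P(h,V_i\mid A_i)\cdot P(U\setminus V_i\mid A_i). \tag{1}$$

The first factor is the product of the tables of $D_i$. Hence the probability, given $A_i$, of any event involving only $h$ and $V_i$ can be computed from $D_i$.

A *finding* assigns a value to one variable of $U$. *Evidence* is a set of findings on distinct variables, read as their conjunction. The empty set is the sure event.

### 2.2 Computing the Posterior

**Theorem 1 (Geiger and Heckerman)** *Let $S$ be a similarity network of $P$, and suppose $P(\alpha)>0$ for every hypothesis $\alpha$. Then $P(\alpha\mid e)$ can be computed from the parameters of $S$, for every $\alpha$ and all evidence $e$ with $P(e)>0$.*

To prove the theorem, let $\alpha,\beta\in A_i$. Split any evidence $e$ into the findings $e'$ on variables in $V_i$ and the remaining findings $e''$. Summing Eq. (1) over the variables not mentioned gives

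$$
\begin{aligned}
P(\alpha,e)&=P(\alpha,e'\mid A_i)\cdot P(e''\mid A_i)\,P(A_i),\\
P(\beta,e'')&=P(\beta\mid A_i)\cdot P(e''\mid A_i)\,P(A_i).
\end{aligned}
$$

Since $P(\beta\mid A_i)>0$, it follows that

$$P(\alpha,e)=\frac{P(\alpha,e'\mid A_i)}{P(\beta\mid A_i)}\cdot P(\beta,e''). \tag{2}$$

In words, at the price of a factor computable from $D_i$, we may move from $\alpha$ to $\beta$ and discard the findings that $D_i$ depicts.

Now fix a hypothesis $\rho$. For each $\alpha$, choose a walk $\alpha=\alpha_0,\ldots,\alpha_m=\rho$ that uses every index $1,\ldots,k$ at least once. Such a walk exists because the cover is connected. Apply Eq. (2) at each step to the findings not yet discarded, and let $e_t$ be those discarded at step $t$. At the end there remains the set $e_*$ of findings that no local network depicts. Thus

$$P(\alpha,e)=W(\alpha,e)\cdot P(\rho,e_*),\qquad\text{where}\quad W(\alpha,e)=\prod_{t=1}^{m}\frac{P(\alpha_{t-1},e_t\mid A_{i_t})}{P(\alpha_t\mid A_{i_t})}. \tag{3}$$

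The factor $P(\rho,e_*)$ is the same for every $\alpha$, and it is nonzero because $\sum_\alpha P(\alpha,e)=P(e)>0$. Therefore

$$P(\alpha\mid e)=\frac{W(\alpha,e)}{\sum_\beta W(\beta,e)}, \tag{4}$$

and each factor of $W$ is computable from a single local network. □

For example, number the guard's three comparisons $A_1,A_2,A_3$ in the order given, and take $\rho=executive$. Let $e$ consist of the findings male ($\mathbf g$), badge ($\mathbf b$), and no limousine ($\mathbf l$). The walk *spy, visitor, worker, executive* gives

$$W(spy,e)=\frac{P(spy,\mathbf g,\mathbf b\mid A_1)}{P(visitor\mid A_1)}\cdot\frac{P(visitor\mid A_2)}{P(worker\mid A_2)}\cdot\frac{P(worker,\mathbf l\mid A_3)}{P(executive\mid A_3)}.$$

The badge is discarded in the first step, so it no longer obstructs the passage through *visitor*.

### 2.3 Some Consequences

Eq. (3) also recovers the joint distribution of $h$ and the depicted variables, as in [Geiger and Heckerman, 1993a, Theorem 4]. If $e$ mentions only depicted variables, then $e_*$ is empty and $P(\alpha,e)=W(\alpha,e)P(\rho)$. Taking $e=\emptyset$ and summing over $\alpha$ determines $P(\rho)$, so

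$$P(\alpha,e)=\frac{W(\alpha,e)}{\sum_\beta W(\beta,\emptyset)}.$$

The formula is also an inference procedure. A local network receives findings only on its first use in a walk. Each hypothesis therefore requires at most $k$ queries that involve evidence. All other terms are local priors, which can be computed in advance.

Finally, the proof never uses the fact that $h$ is a single node. If several variables represent hypotheses and all of them are kept in each local network, we let $h$ be their tuple. Eq. (4) then applies to the generalized similarity networks of [Geiger and Heckerman, 1991, Section 4].

## 3 Limits of the Theorem

The assumption on the priors cannot simply be dropped. If the cover is $\{\alpha,\beta\},\{\beta,\gamma\}$ and $P(\beta)=0$, the local networks say nothing about the ratio of $P(\alpha)$ to $P(\gamma)$.

A more delicate question is whether the notion of irrelevance can be weakened.

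**Definition** [Geiger and Heckerman, 1993a] A variable $u\in U$ and $h$ are *mutually irrelevant* given $A_i$ if, under $P(\,\cdot\mid A_i)$, they are conditionally independent given each subset of $U\setminus\{u\}$. In a *type 2* similarity network, $D_i$ is a Bayesian network of $P(h,V_i\mid A_i)$, where $V_i$ omits exactly these variables.

Geiger and Heckerman [1993a] prove that type 2 networks determine the posterior when $P$ is strictly positive. In Section 5 of that paper they conjecture that positive priors suffice. We know of no earlier resolution of this conjecture. The example below builds on their observation that mutually irrelevant variables can be connected through a third variable [Geiger and Heckerman, 1993b].

**Theorem 2** *There are two distributions with positive priors that have the same type 2 similarity network, including its parameters, but different posteriors given evidence that is possible under both.*

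Take three equally likely hypotheses and the cover $A_1=\{\alpha,\beta\}$, $A_2=\{\beta,\gamma\}$. Let $U=\{x,y\}$, where $x\in\{0,1,2\}$ and $y\in\{0,1\}$. For $0<\theta<1$, define $P(x,y\mid h)$ by the following table.

| $(x,y)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ | $(2,0)$ | $(2,1)$ |
|---|---|---|---|---|---|---|
| $\alpha$ | $0$ | $0$ | $(1-\theta)/2$ | $\theta/2$ | $\theta/2$ | $(1-\theta)/2$ |
| $\beta$ | $1/2$ | $1/2$ | $0$ | $0$ | $0$ | $0$ |
| $\gamma$ | $0$ | $0$ | $0$ | $1$ | $0$ | $0$ |

Given $A_1$, the variable $y$ is independent of $h$, because it is uniform under both $\alpha$ and $\beta$. It is also independent of $h$ given $x$, because $x$ determines $h$. So $D_1$ omits $y$. It keeps $x$, which depends on $h$. Under $\alpha$, the variable $x$ is uniform on $\{1,2\}$, and hence $P(h,x\mid A_1)$ does not involve $\theta$.

Given $A_2$, each of $x$ and $y$ depends on $h$, so $D_2$ keeps both. The distribution $P(h,x,y\mid A_2)$ does not involve $\theta$ either.

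Consequently, one type 2 similarity network serves for all $\theta$. Yet the evidence $x=1,\ y=1$ always has positive probability, and

$$P(\alpha\mid x=1,y=1)=\frac{\theta/2}{\theta/2+1}=\frac{\theta}{\theta+2}$$

takes a different value for each $\theta$. □

The case $\theta=1/2$ also illustrates a difference between our proof and the earlier ones. Here $y$ is independent of the pair $(h,x)$ given $A_1$, so Theorem 1 applies. With the variables ordered $x,y$, the chain-rule proofs replace $P(y\mid x=1,\alpha)$ by $P(y\mid x=1,\beta)$. The latter conditions on an impossible event, so that step needs a further argument. Eq. (2) conditions only on the events $A_i$, which always have positive probability.

## 4 Summary

The sufficiency of similarity networks for diagnosis follows from one identity, applied along a walk through the cover. The proof needs no arc reversals, no linear system for the priors, no ordering of the variables, and no separate treatment of zeros. It uses only the connectedness of the cover, the positivity of the priors, and the factorization in Eq. (1). When that factorization is weakened to mutual irrelevance, the theorem fails.

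It remains to characterize the distributions with zeros for which a type 2 network does determine the posterior.
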